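# Agents That Cannot Wait: Near-Tight Regret Bounds for Large Societies in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents acting simultaneously in copies of an unknown communicating Markov decision process (MDP). The MDP has $S$ states, $A$ actions, known rewards, and diameter at most a known $D$. The agents share observations immediately, but they can neither wait nor reset. When $n$ exceeds a fixed polynomial in $S,A,D$ and $\log T$, we give an algorithm whose per-agent regret over $T$ steps is

$$\tilde O\Big(\sqrt{DSAT/n}+D\sqrt S+S\min\{S,D\}\Big).$$

We prove a matching lower bound, up to logarithmic factors and the trivial cap $T$, whenever $S\gtrsim\log^3(nS)$ and $D\gtrsim\log(nS)$. In this range the last two terms are a cost that no polynomial population can remove. The factor $\sqrt S$ comes from a limit on how precisely a finite Markov chain can keep time. Our results are statistical: we do not optimize the polynomial or claim computational efficiency.

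## 1 Introduction

In concurrent reinforcement learning, many agents face the same unknown environment and pool their experience [2, 3]. The central question is how much each agent gains from the others. Chen et al. [1] study it for concurrent Thompson sampling. For communicating MDPs, they state a per-agent regret bound of $\tilde O(DS\sqrt{AT/n})$, both under general priors and in the worst case, and a bound of $\tilde O(D\sqrt{SAT/n})$ under Dirichlet priors.

These expressions vanish as the society grows. Yet some discoveries must be made one after another, however many agents there are. The proofs in [1] apply a concentration inequality to the agents' end-of-epoch bias differences, which need not have mean zero. Bounding those differences directly adds $\tilde O(DSA)$ to the per-agent regret, while the obvious lower bound is only $\Omega(D)$. This leaves the following question.

*How much regret must each member of a large society pay, and can the society pay only that while keeping the optimal statistical speedup?*

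### 1.1 Our Contributions

We answer this question in the infinite-horizon model of [1], given an upper bound $D$ on the diameter. The answer is governed by

$$\Phi=D\sqrt S+S\min\{S,D\},$$

which has three regimes.

| Diameter | $D\le S$ | $S\le D\le S^{3/2}$ | $D\ge S^{3/2}$ |
|---|---|---|---|
| Order of $\Phi$ | $DS$ | $S^2$ | $D\sqrt S$ |

First, a society whose size exceeds a fixed polynomial in $S,A,D,\log T$ can explore the whole MDP in $O(\Phi)$ steps (Theorem 3.1). For $D\gg S$, this is much less than one trip of length $D$ per state. The reason is that a slow environment cannot keep the agents synchronized. Once they drift apart, those behind can use what those ahead have found.

Second, such a society can attain per-agent regret $\tilde O(\sqrt{DSAT/n}+\Phi)$ (Theorem 3.2). This is a worst-case bound, so it also holds under every prior on the class.

Third, all three terms are necessary up to logarithmic factors and the cap $T$, provided that $S\gtrsim\log^3(nS)$ and $D\gtrsim\log(nS)$ (Theorem 4.1). In particular, the general-prior and worst-case bounds quoted above cannot hold for all $n$ without an additive term.

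### 1.2 Related Work

For one agent, the optimal leading term is $\sqrt{DSAT}$ up to logarithms [5, 6]. The concurrent analyses in [1, 4] build on the doubling epochs of [5]. In episodic MDPs, about one deployment per layer is necessary and sufficient for polynomially many agents, up to logarithms [7, 8, 9]. Those results rely on resets. We borrow combination locks from their lower bounds, and the use of an optimal design over surviving policies from [8].

The closest precedent for our exploration method is due to Dereniowski et al. [10]. They explore an undirected graph in $O(D)$ steps by holding agents at the root and releasing them in waves. The idea of telescoping a product across waves is theirs. We need a version for stochastic, irreversible dynamics, which we obtain with Eisenberg–Gale programs [13]. We must also create the waves without holding anyone back.

For that step we prove an anti-concentration inequality for absorption times. Aldous and Shepp [11] showed that, for a continuous-time chain with $S$ transient states, the absorption time has coefficient of variation at least $1/\sqrt S$. Our proof adapts their quadratic-variation idea. Norris, Peres and Zhai [12] bound the probability that a hitting time equals $t$ by $S/t$, and by $O(\sqrt S/t)$ for reversible chains and large $t$. We need a bound for unions of time windows in arbitrary chains, including periodic ones.

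## 2 Problem Formulation

Let $S,A,T\ge2$ and $D\ge1$ be integers. The MDP $\mathcal M$ has a state space $\mathcal S$ with at most $S$ elements and an action space $\mathcal A$ with $A$ elements. Each pair $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ has a known reward $r(x)\in[0,1]$ and an unknown next-state law $P_x$. The diameter is at most $D$: for any two states, some stationary deterministic policy reaches the second from the first in expected time at most $D$.

The agents start in arbitrary states. At every step $t$, every agent $p$ must choose an action, forming a pair $x_t^p$. It may use all earlier observations of all agents. Given the chosen pairs, the transitions are independent. With $\lambda^*$ the optimal gain, the total regret is

$$\mathcal R(T,\mathcal M,n)=Tn\lambda^*-\mathbb E\sum_{p=1}^n\sum_{t=1}^Tr(x_t^p),$$

and the per-agent regret is $\mathcal R/n$.

**Lemma 2.1. (Optimality equation [5, 14])** There is $h:\mathcal S\to[0,D]$ such that $\lambda^*+h(s)=\max_a\{r(s,a)+P_{s,a}h\}$ for all $s$.

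Define the gap $g(x)=\lambda^*+h(s)-r(x)-P_xh\in[0,D+1]$. Telescoping $h$ shows that, for any agent and any stopping time $\sigma$ of finite mean,

$$\Big|\mathbb E\sum_{t\le\sigma}g(x_t)-\mathbb E\sum_{t\le\sigma}(\lambda^*-r(x_t))\Big|\le D,\qquad \mathbb E\sum_{t\le\sigma}g(x_t)\le\mathbb E\sigma+D.\tag{2.1}$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We set $\iota=\lceil C\log(nT)\rceil$ for a sufficiently large $C$. The upper bounds assume

$$n\ge(SAD\log T)^{c_0}.\tag{2.2}$$

The universal constant $c_0$ is chosen last, so that each of the finitely many polynomials in $S,A,D,\iota$ used in the proofs is at most $n^{1/4}$. The notation $\tilde O$ hides logarithms of all parameters, including $n$.

## 3 Algorithms and Regret Upper Bound

### 3.1 Exploration without Waiting

Suppose a reserve of agents plays one fixed action. The next lemma says that some state then receives many well-separated deliveries of agents.

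**Lemma 3.1. (Desynchronization)** Let $(X_t)_{t\ge1}$ be a time-homogeneous Markov chain on at most $S$ states. For integers $J,B\ge1$, put $T_1=\lceil128J(S+B\sqrt S)\rceil$. There are a state $o$ and $J$ times in $[1,128T_1]$, pairwise at least $B$ apart, at each of which $\mathbb P(X_t=o)\ge1/(16S)$.

The pigeonhole principle alone would need time of order $JBS$. We turn the deliveries into $J$ cohorts of $m$ agents, each of which travels for $G$ blocks of $B$ steps. The parameters are

$$B=\lceil D/S\rceil,\quad G=\lceil4D/B\rceil,\quad H=GB,\quad J=2(G+\min\{S,H\}),$$

$$\xi=(6GSA)^{-3},\quad \theta=\lceil4S\iota B^2/\xi^2\rceil,\quad m=\lceil\theta/\xi\rceil.$$

They satisfy $4D\le H\le5D$, $J\le18\min\{S,D\}$ and $JB\le36D$. Hence $T_1=O(\Phi)$.

**Outcomes and Known Pairs:** Given $\mathcal K\subseteq\mathcal X$, the *outcome* of a $B$-step trajectory is the first pair outside $\mathcal K$ that it plays. If there is no such pair, the outcome is its final state. Outcomes lie in $\Omega=\mathcal S\sqcup\mathcal X$, and $|\Omega|\le2SA$.

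Write $(j,i)$ for the $i$th block of cohort $j$. We say that $(j',i')$ *precedes* $(j,i)$ if $j'\le j$ and $j'+i'<j+i$. Let $\mathcal K_{j,i}$ consist of the pairs that were the outcome of at least $\theta$ agents in some preceding block. Outcomes in block $(j,i)$ are taken relative to $\mathcal K_{j,i}$.

Let $\bar P_x$ be the empirical law of the first $\theta$ transitions observed at $x$. Let $\mathcal Q_{j,i}(s)$ be the set of outcome laws under $\bar P$ of all randomized, history-dependent $B$-step policies started at $s$. This set is compact and convex, and it depends on $\bar P$ only on $\mathcal K_{j,i}$.

**Algorithm 1: Concurrent Exploration without Waiting**

1. From the agents at the most common initial state, form one group of $\lfloor n/S^2\rfloor$ agents for each $o\in\mathcal S$. Agents without other instructions play a fixed action $a_0$. Each group runs steps 2 and 3 separately.
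2. Launch a cohort of $m$ agents whenever $m$ unlaunched members are at $o$ and at least $B$ steps have passed since any previous launch. Stop launching after $J$ cohorts.
3. Set $\mu_{j,1}=\delta_o$. Set $v_{j,i}=0$ if $j=0$ or $i=G+1$, and let every $v_{j,i}$ vanish on $\mathcal X$. At the start of block $(j,i)$:
   - Put $w=1+v_{j-1,i+1}$. Choose $Q_s\in\mathcal Q_{j,i}(s)$ for all $s$ to maximize
     $$\sum_{\omega\in\Omega}w(\omega)\log y_{j,i}(\omega),\qquad\text{where } y_{j,i}(\omega)=\xi+\sum_s\mu_{j,i}(s)Q_s(\omega).$$
   - Let $\mu_{j,i+1}$ be the restriction of $y_{j,i}$ to $\mathcal S$, and put
     $$v_{j,i}(s)=\mu_{j,i}(s)\max_{Q\in\mathcal Q_{j,i}(s)}\sum_\omega Q(\omega)\frac{w(\omega)}{y_{j,i}(\omega)}.$$
   - Each member at $s$ independently runs a policy realizing $Q_s$. A member whose outcome is a pair leaves the cohort.
4. Stop after $128T_1+H$ steps.

Each cohort thus steers toward the states that the cohort ahead of it valued most.

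**Theorem 3.1. (Exploration Time)** Under (2.2), Algorithm 1 takes at most $C\Phi$ steps. With probability at least $1-1/(nT)$, it plays every pair at least $\theta$ times. On the same event, its data determine a policy for each target state that reaches it from any state within $H$ steps with probability at least $1/2$.

To *navigate* to a state is to repeat this policy until arrival. This takes at most $2H$ steps in expectation, and more than $H\iota$ steps with probability at most $2^{-\iota}$.

### 3.2 Regret Minimization

A change of plan can cost an agent order $D$, so the second stage uses only logarithmically many epochs.

A *run* consists of a possibly random start state, a randomized history-dependent policy, and a bounded stopping time $\sigma\ge1$. For a function $f$ on $\mathcal X$, write $\Sigma f=\sum_{t\le\sigma}f(x_t)$. An agent performs a run by first navigating to its start state. Put

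$$\alpha=36SA/n,\qquad L_k=2^k,\qquad \Delta_k=D+\sqrt{\iota\alpha DL_k}.$$

The algorithm maintains nominal counts $N_k(x)$. In epoch $k$, a run is *short* if $\sigma\le L_k$ and $\Sigma(1/N_k)\le2\alpha$ along every state sequence. We write $\hat{\mathbb E}$ for expectation under the empirical kernel $\hat P$ of all data available when the epoch begins. The universal constant $C_1$ is fixed in Appendix B.

**Algorithm 2: Concurrent Regret Minimization**

1. Run Algorithm 1. In the next $H\iota+1$ steps, have $N_0(x)=\lfloor n/(SA)\rfloor$ agents navigate to and play each pair $x$.
2. For epochs $k=0,1,\dots$, each lasting $L_k+H\iota$ steps:
   - Among short runs with $\hat{\mathbb E}\sigma\ge L_k/2$, let $R^\circ$ maximize $\hat{\mathbb E}\Sigma r/\hat{\mathbb E}\sigma$. Call the maximum $\hat\lambda$.
   - Call a short run *admissible* if $\hat{\mathbb E}\Sigma(\hat\lambda-r)\le(3C_1+3)\Delta_k$.
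   - Choose an admissible run $R^\sharp$ maximizing $\sum_x\log(N_k(x)+n\hat d(x))$, where $\hat d(x)$ is its expected number of visits to $x$ under $\hat P$. Set $N_{k+1}=N_k+n\hat d$.
   - Each agent independently performs $R^\sharp$ once. It then performs copies of $R^\circ$ until their lengths total at least $L_k$, and afterwards plays $a_0$. The end of the epoch interrupts this schedule.

If an optimization is infeasible, the agents play $a_0$ from then on.

**Theorem 3.2. (Regret Upper Bound)** Under (2.2), for every MDP as in Section 2 and all initial states, Algorithm 2 satisfies

$$\frac{\mathcal R(T,\mathcal M,n)}n\le C\Big(\sqrt{\frac{DSAT\log(nT)}n}+D\sqrt S+S\min\{S,D\}+D\log^2(nT)\Big).$$

## 4 Regret Lower Bound

**Theorem 4.1. (Regret Lower Bound)** Let $\ell=\lceil\log_2(4nS)\rceil$, and suppose $S\ge C\ell^3$ and $D\ge C\ell$. For every algorithm there are an MDP as in Section 2 and a common initial state such that

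$$\frac{\mathcal R(T,\mathcal M,n)}n\ge c\min\Big\{T,\ \sqrt{\frac{DSAT}n}+\frac{D\sqrt S}{\ell^{3/2}}+\frac{S\min\{S,D\}}{\ell}\Big\}.$$

The hard instances for the last two terms carry the society around a ring lined with combination locks. A deterministic ring keeps the agents together forever, but one lap takes at most $S$ steps. A slow ring can have arbitrarily long laps, but it keeps the agents together only to within about a $1/\sqrt S$ fraction of a lap. These two mechanisms match the two terms of $T_1$ in Lemma 3.1.

**Corollary 4.1.** Under (2.2) and the assumptions of Theorem 4.1, the minimax per-agent regret is $\tilde\Theta(\min\{T,\sqrt{DSAT/n}+\Phi\})$.

## 5 Conclusion

In the range of Corollary 4.1, the regret of a large society has two parts. The statistical part is shared among the agents. The part of order $\Phi$ is not, and it is set by how long the environment can keep them synchronized. We leave open the regret of smaller societies, an efficient implementation, and whether a form of Thompson sampling attains $\Phi$.

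# Supplementary Material

## A Proof of the Exploration Bound

### A.1 Useful Lemmas

**Lemma A.1. (Empirical distribution [15])** The empirical law of $\theta$ independent samples on at most $S$ points has $L^1$ error at least $\epsilon$ with probability at most $2^Se^{-\theta\epsilon^2/2}$.

**Lemma A.2. (Precision of a Markov clock)** Let $(Z_i)_{i\ge0}$ be a time-homogeneous chain with at most $S$ transient states and one absorbing state $\dagger$. Suppose its absorption time $\tau$ is almost surely finite from every state. Let $T_0\ge1$ be an integer, and let $E$ be a set of integers in $[T_0,\infty)$ covered by $J$ intervals of $B$ consecutive integers. If $\mathbb P(\tau\in E)\ge7/8$, then

$$T_0\le\max\{128SJ,\ 64JB\sqrt S\}.$$

*Proof.* Suppose otherwise. For $u\in\mathbb Z$, put $\psi(u)=\max\{0,1-\operatorname{dist}(u,E)/B\}$. Then $\sum_u\psi(u)\le W:=2JB$. Define $f_u(s)=\mathbb E_s\psi(u+\tau)$, so that $f_u(\dagger)=\psi(u)$. For every $s$,

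$$\sum_uf_u(s)\le W,\qquad |f_{u+1}(s)-f_u(s)|\le1/B.$$

We bound the expectation of $\sum_u\Xi_u$ from both sides, where

$$\Xi_u=\sum_{i<\tau}\big(f_{u+1}(Z_{i+1})-f_u(Z_i)\big)^2.$$

**Upper bound:** For each $j\in\mathbb Z$, the process $f_{j+i}(Z_i)$ stopped at $\tau$ is a bounded martingale with final value $\psi(j+\tau)\in[0,1]$. Its expected quadratic variation is therefore at most $\mathbb E\psi(j+\tau)$. Summing over $j$ and substituting $u=j+i$ gives $\mathbb E\sum_u\Xi_u\le W$.

**Lower bound:** Let $k_u$ count the transient states with $f_u(s)>1/4$, so that $\sum_uk_u\le4SW$. Put $k=16SW/T_0$. Our supposition gives $k<B/4$ and $B<T_0/4$.

Call $u\in\{0,\dots,T_0-1\}$ *regular* if $k_u\le k$ and $\psi(u)=0$. Each condition excludes at most $T_0/4$ values, so at least $T_0/2$ values are regular.

Fix a regular $u$. The variable $f_u(Z_u)\mathbf 1\{\tau>u\}$ lies in $[0,1]$ and has mean $\mathbb E[\psi(\tau);\tau>u]\ge7/8$. Hence it is at least $3/4$ with probability at least $1/2$.

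On this event, erase the loops of the path $Z_u,\dots,Z_\tau$, and cut the result at its first state with $f_u\le1/4$. Such a state exists because $f_u(\dagger)=0$. What remains consists of at most $k$ distinct transitions of the trajectory, along which $f_u$ drops by at least $1/2$. Summing over these transitions $(s,s')$,

$$\sum\big(f_u(s)-f_{u+1}(s')\big)\ge\frac12-\frac kB\ge\frac14.$$

By Cauchy–Schwarz, $\Xi_u\ge1/(16k)$. Therefore

$$W\ge\frac{T_0}2\cdot\frac12\cdot\frac1{16k}=\frac{T_0^2}{1024\,SW}.$$

This gives $T_0\le32W\sqrt S=64JB\sqrt S$, a contradiction. □

### A.2 Proof of Lemma 3.1

*Proof.* Let $\tau\ge1$ be an independent geometric variable with parameter $1/(32T_1)$. For each state $s$, put

$$E_s=\{t\in[T_1,128T_1]:\ \mathbb P(X_t=s)\ge1/(16S)\}.$$

At any fixed time, the states of probability below $1/(16S)$ have total probability at most $1/16$. Thus

$$\mathbb P(\tau\notin E_{X_\tau})\le\frac1{32}+e^{-4}+\frac1{16}\le\frac18.$$

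Some state $o$ therefore satisfies $\mathbb P(\tau\in E_o\mid X_\tau=o)\ge7/8$.

Condition on $X_\tau=o$. The sequence $X_1,\dots,X_\tau,\dagger$ is then still a time-homogeneous chain, being a Doob transform of the killed chain. Indexed from zero, it has absorption time $\tau$. By Lemma A.2 with $T_0=T_1$, the set $E_o$ cannot be covered by $J$ intervals of $B$ integers. Choosing its elements greedily gives $J$ times that are pairwise at least $B$ apart. □

### A.3 Proof of Theorem 3.1

*Proof.* The running time is $128T_1+H=O(\Phi)$. Apply Lemma 3.1 to the chain that plays $a_0$ from the groups' common initial state. We consider only the group of the resulting state $o$.

**The algorithm is implementable:** Let $t_j$ be the launch time of cohort $j$. If $(j',i')$ precedes $(j,i)$, its data are available by time

$$t_{j'}+i'B\le t_j+(i'+j'-j)B\le t_j+(i-1)B,$$

which is when block $(j,i)$ starts. Block $(j-1,i+1)$ starts no later than this, so $v_{j-1,i+1}$ is also available.

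**All cohorts are launched:** Give each member an independent trajectory of the $a_0$-chain, which it follows until its launch. By (2.2), the group has at least $32SJm$ members. By a Chernoff bound, except with probability $Je^{-Jm/4}$, at least $Jm$ of these trajectories are at $o$ at each of the $J$ times in Lemma 3.1. Before launch $j$, only $(j-1)m$ members have been removed. By induction, launch $j$ occurs no later than the $j$th of those times. So every block is completed before the algorithm stops.

**The cohorts follow the plan:** For the analysis, set $\bar P_x=P_x$ if $x$ is played fewer than $\theta$ times. The successive transitions observed at a pair can be realized as an i.i.d. sequence. Hence Lemma A.1 gives

$$\|\bar P_x-P_x\|_1\le\xi/B\quad\text{for all }x,\tag{A.1}$$

except with probability $SAe^{-\iota}$.

Let $m\,c_{j,i}(\omega)$ be the number of members with outcome $\omega$ in block $(j,i)$. Given the past at the start of the block, these outcomes are independent. By Hoeffding's inequality, each $c_{j,i}(\omega)$ is within $\xi$ of its conditional mean, except with probability $2e^{-2\iota}$. All the failure probabilities above sum to at most $1/(nT)$. Fix an execution in which no failure occurs.

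From one block of a cohort to the next, $\|c_{j,i}-y_{j,i}\|_1$ grows by at most $|\Omega|\xi$ from sampling, $|\Omega|\xi$ from the constant in the definition of $y$, and $\xi$ from (A.1). So it never exceeds $5GSA\xi$. Consequently $y_{j,i}\le2$ everywhere, and

$$y_{j,i}(x)\le\zeta:=(6GSA)^{-2}\quad\text{if fewer than $\theta$ members had outcome $x$ in block }(j,i).\tag{A.2}$$

**Bound on the weights:** By first-order optimality, $Q_s$ attains the maximum defining $v_{j,i}(s)$ whenever $\mu_{j,i}(s)>0$. Hence

$$\sum_sv_{j,i}(s)=\sum_\omega\frac{y_{j,i}(\omega)-\xi}{y_{j,i}(\omega)}\,w(\omega)\le|\Omega|+\sum_sv_{j-1,i+1}(s).$$

Iterating gives $v_{j,1}(o)\le2GSA$ for every $j$.

**A test trajectory:** Suppose some pair $x^*$ is played fewer than $\theta$ times. Then it belongs to no $\mathcal K_{j,i}$. By the diameter bound and Markov's inequality, some stationary deterministic policy started at $o$ plays $x^*$ within $H$ steps with probability at least $3/4$.

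With the execution held fixed, draw an $H$-step trajectory of this policy under $\bar P$. By (A.1), replacing $P$ by $\bar P$ changes the probability of an $H$-step event by at most $G\xi/2\le1/8$. So the test trajectory plays $x^*$ with probability at least $1/2$.

Let $s_i$ be its state at the start of its $i$th block. Let $\omega_{j,i}$ be the outcome of that block relative to $\mathcal K_{j,i}$. Put $Y_{j,i}=0$ if $j=0$ or $i=G+1$, and otherwise

$$Y_{j,i}=\frac{\mu_{j,i}(s_i)}{y_{j,i}(\omega_{j,i})}\Big(1+\mathbf 1\{\omega_{j,i}\in\mathcal S\}\,Y_{j-1,i+1}\Big).$$

Given $s_i$, the law of $\omega_{j,i}$ lies in $\mathcal Q_{j,i}(s_i)$. The Markov property and induction therefore give $\mathbb E[Y_{j,i}\mid s_i]\le v_{j,i}(s_i)$. In particular,

$$\mathbb E\,Y_{t,1}\le2GSA\qquad(1\le t\le J).\tag{A.3}$$

**Telescoping across cohorts:** Consider a test trajectory that plays $x^*$. Define a path through the blocks, starting at $(1,1)$. From $(j,i)$ it *advances* to $(j,i+1)$ if $\omega_{j,i}\in\mathcal S$, and otherwise it moves to $(j+1,i)$. Write its $t$th position as $(t-e_t+1,e_t)$. It cannot advance past a block that contains $x^*$, so $e_t\le G$.

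Among the first $J$ moves, fewer than $G$ are advances. In any other move, $\omega_{j,i}$ is a pair $x$. Call the move *learning* if at least $\theta$ members had outcome $x$ in that block, and *stuck* otherwise.

Each position on the path precedes all later ones, so a learned pair is known at all later positions. The test trajectory contains at most $\min\{S,H\}$ distinct pairs, because its policy is stationary and deterministic. Thus at most $\min\{S,H\}$ moves are learning, and at least $J/2$ are stuck.

The sets $\mathcal K_{j,i}$ increase with $j$, so $\omega_{t-i+1,i}=s_{i+1}$ for all $i<e_t$. Keeping one term in the expansion of $Y_{t,1}$ gives

$$Y_{t,1}\ge\prod_{i\le e_t}\frac{\mu_{t-i+1,i}(s_i)}{y_{t-i+1,i}(\omega_{t-i+1,i})}.$$

Let $U_t$ be the product of the numerators, with the convention $\mu_{J+1,1}=\delta_o$. Recall that $y_{j,i}(s_{i+1})=\mu_{j,i+1}(s_{i+1})$ and $\mu_{j,1}(s_1)=1$. If move $t$ is an advance, the product of the denominators is therefore $U_{t+1}$. Otherwise it is $U_{t+1}$ times one further factor $y(x)$. This factor is at most $2$ in a learning move, and at most $\zeta$ in a stuck move by (A.2).

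Since $U_1=1$ and $U_{J+1}\le2^G$,

$$\prod_{t=1}^JY_{t,1}\ge2^{-G-\min\{S,H\}}\zeta^{-J/2}=(2\zeta)^{-J/2}.$$

By the arithmetic–geometric mean inequality, $J^{-1}\sum_tY_{t,1}\ge(2\zeta)^{-1/2}>4GSA$. This holds with probability at least $1/2$, which contradicts (A.3). Hence every pair is played at least $\theta$ times.

**Navigation:** The agents now know all of $\bar P$. For each target, take a policy that maximizes the $\bar P$-probability of arrival within $H$ steps. Its true arrival probability from any state is at least $3/4-1/8-1/8=1/2$. □

## B Proof of the Regret Upper Bound

### B.1 Useful Lemmas

Put $\eta(x)=\sum_{s'}\big(\sqrt{P_x(s')}-\sqrt{\hat P_x(s')}\big)^2$.

**Lemma B.1. (Change of model)** Suppose a run satisfies $\Sigma\eta\le\chi^2$ along every state sequence. If a function $F$ of its trajectory takes values in $[0,b]$, then

$$|\mathbb EF-\hat{\mathbb E}F|\le2\chi b,\qquad \mathbb EF\ge\tfrac12\hat{\mathbb E}F-\chi^2b.$$

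*Proof.* Condition on the run's internal randomness. For a history, let $\rho$ be the largest possible remaining sum of $\eta$. We claim that the two continuation laws have affinity $\sum\sqrt{p\hat p}\ge1-\rho/2$. This follows by backward induction, since a step at $x$ gives affinity at least

$$\big(1-\eta(x)/2\big)\max\{0,\ 1-(\rho-\eta(x))/2\}\ge1-\rho/2.$$

The laws of the whole run therefore satisfy $\|\sqrt p-\sqrt{\hat p}\|_2\le\chi$. The triangle inequality gives $|\sqrt{\mathbb EF}-\sqrt{\hat{\mathbb E}F}|\le\chi\sqrt b$, and both claims follow. □

**Lemma B.2. (Total variance)** Let $V(x)$ be the variance of $h$ under $P_x$. Every run with $\sigma\le L$ satisfies $\mathbb E\Sigma V\le3D^2+4DL$.

*Proof.* We have $h(s)-P_xh\le1+g(x)$, so $h(s)^2-(P_xh)^2\le2D(1+g(x))$. Telescoping $h^2$ gives $\mathbb E\Sigma V\le D^2+2D\,\mathbb E\Sigma(1+g)$. Now apply (2.1). □

### B.2 Proof of Theorem 3.2

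*Proof.* At most $\iota$ epochs begin, and each of them has $L_k\le T$. We show that, except with total probability $C/(nT)$, the following hold at the start of every epoch $k$.

- **(I1)** Each $x$ has been played at least $\big(\frac14-\frac k{8\iota}\big)N_k(x)\ge N_k(x)/8$ times.
- **(I2)** $N_k(x)g(x)\le(6C_1+4)(k+1)n\Delta_k$ for every $x$.
- **(I3)** Every run satisfies $\mathbb E\Sigma(1/N_k)\le\frac\alpha8\big(1+\mathbb E\sigma/L_k+\mathbb E\Sigma g/\Delta_k\big)$.

For $k=0$, (I1) follows from Theorem 3.1 and the navigation tail bound. Statement (I2) follows from $N_0\le n$ and $g\le2D$, and (I3) follows from $N_0\ge8/\alpha$.

Assume all three statements for epoch $k$. We drop the index $k$ and mark epoch $k+1$ with primes. Note that $1/N\le\alpha$.

**Concentration:** Apply Bernstein's inequality to $h$ and to each next-state indicator, at every pair and every sample size up to $nT$. Except with probability $1/(nT)$ over all epochs together, (I1) then gives

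$$\eta(x)\le\frac{CS\iota}{N(x)},\qquad e(x):=|(\hat P_x-P_x)h|\le C\sqrt{\frac{\iota V(x)}{N(x)}}+\frac{CD\iota}{N(x)}.$$

So Lemma B.1 applies to every short run, with $\chi^2=CS\iota\alpha$. By (2.2), both $\chi$ and $\alpha$ remain as small as we need after multiplication by any of the polynomials in $S,A,D,\iota$ that appear below.

**Estimating the cost of a short run:** By (I2), a short run has $\Sigma g\le C\iota n\Delta\cdot2\alpha\le CSA\iota\Delta$ on every path. Lemma B.1 gives

$$|\hat{\mathbb E}\Sigma g-\mathbb E\Sigma g|\le\Delta.\tag{B.1}$$

By Cauchy–Schwarz, $\Sigma e\le C\sqrt{\iota\alpha\,\Sigma V}+CD\iota\alpha$. This is at most $C\sqrt D\,\Delta$ on every path, and Lemma B.2 bounds its true expectation by $C\Delta$. Lemma B.1 then gives $\hat{\mathbb E}\Sigma e\le C\Delta$.

Telescoping $h$ under $\hat P$ shows that $|\hat{\mathbb E}\Sigma(\lambda^*-r)-\hat{\mathbb E}\Sigma g|\le D+\hat{\mathbb E}\Sigma e$. Therefore

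$$|\hat{\mathbb E}\Sigma(\lambda^*-r)-\mathbb E\Sigma g|\le C_1\Delta.\tag{B.2}$$

This defines $C_1$. The definition is not circular, because the constant in (I2) enters only after multiplication by $\chi$.

**Estimating the gain:** Follow a policy that uses only pairs with $g=0$. Stop after $L$ steps, or as soon as $\Sigma(1/N)>\alpha$. This run is short, and (I3) gives $\mathbb E\Sigma(1/N)\le\alpha/4$. It stops early with probability at most $1/4$, so $\hat{\mathbb E}\sigma\ge(3/4-2\chi)L\ge L/2$.

The problem defining $R^\circ$ is therefore feasible, and $R^\circ$ is admissible. Both maxima in the algorithm are attained, since the expected visit counts of short runs form a polytope.

Applying (B.2) to the run just described and to $R^\circ$ gives $|\hat\lambda-\lambda^*|\le2C_1\Delta/L$. Hence every short run satisfies

$$|\hat{\mathbb E}\Sigma(\hat\lambda-r)-\mathbb E\Sigma g|\le3C_1\Delta.$$

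It follows that every short run with $\mathbb E\Sigma g\le3\Delta$ is admissible. It also follows that every admissible run satisfies

$$\mathbb E\Sigma g\le(6C_1+3)\Delta.\tag{B.3}$$

**Proof of (I1):** One performance of $R^\sharp$ visits $x$ at most $b=2\alpha N(x)$ times. By Lemma B.1, the true expected number of visits is at least $\hat d(x)/2-\chi^2b$.

A sum of independent variables in $[0,b]$ is at least half its mean minus $b\iota$, except with probability $e^{-\iota}$. Except with probability $n2^{-\iota}$, every agent completes $R^\sharp$ within the epoch. Outside these events, the number of new visits to $x$ is at least

$$\frac{n\hat d(x)}4-(n\alpha\chi^2+2\alpha\iota)N(x)\ge\frac{n\hat d(x)}4-\frac{N(x)}{8\iota}.$$

This proves (I1) for the next epoch.

**Proof of (I2):** By (B.1) and (B.3), the run $R^\sharp$ has $\hat d(x)g(x)\le\hat{\mathbb E}\Sigma g\le(6C_1+4)\Delta$. The claim follows from $N'=N+n\hat d$ and $\Delta\le\Delta'$.

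**Proof of (I3):** Admissible runs are closed under mixtures. First-order optimality of $R^\sharp$ gives, for every admissible run,

$$\hat{\mathbb E}\Sigma(1/N')\le\sum_x\frac{\hat d(x)}{N'(x)}\le\frac{SA}n.$$

Since $\Sigma(1/N')\le2\alpha$ on every path, Lemma B.1 yields $\mathbb E\Sigma(1/N')\le2SA/n$.

Now take any run and cut it into pieces. End a piece as soon as its length reaches $L$, its sum of $1/N$ exceeds $\alpha$, or its sum of $g$ exceeds $\Delta$. Given the preceding history, each piece is a short run with $\Sigma g\le\Delta+D+1\le3\Delta$, so it is admissible. The number of pieces is at most

$$1+\sigma/L+\Sigma g/\Delta+\Sigma(1/N)/\alpha.$$

Put $Z=1+\mathbb E\sigma/L+\mathbb E\Sigma g/\Delta$. By (I3), the expected number of pieces is at most $9Z/8$. Also $Z\le2Z'$, because $L'=2L$ and $\Delta'\le2\Delta$. Thus

$$\mathbb E\Sigma(1/N')\le\frac{2SA}n\cdot\frac94Z'=\frac\alpha8Z'.$$

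This completes the induction.

**Decomposition of the Regret:** By (2.1), it suffices to bound each agent's expected sum of gaps. Step 1 contributes $O(\Phi+D\iota)$.

Consider an epoch at whose start the invariants and the concentration bounds hold. Each navigation contributes at most $2H+D$, and each run contributes $O(\Delta)$ by (B.3). Lemma B.1 gives $\mathbb E\sigma\ge L/3$ for $R^\circ$. The lengths of its copies total less than $2L$, so Wald's identity bounds their expected number by $6$. The final period with $a_0$ lasts at most $H\iota$ steps. Interrupting the schedule can only reduce the sum, because $g\ge0$. The epoch therefore contributes $O(\Delta+D\iota)$.

Summing over epochs gives $O(D\iota^2+\sqrt{\iota\alpha DT})$. The failure events contribute at most $(D+1)T\cdot C/(nT)=O(1)$. Substituting $\alpha=36SA/n$ proves the theorem. □

## C Proof of the Regret Lower Bound

### C.1 A Ring of Locks

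We use actions $0$ and $1$, and any other action duplicates action $0$. The ring has $q$ locks, each lock has $d\ge\ell$ stages, and each stage has $b$ positions. Stage $j$ has a secret bit $z_j$, and these bits are independent and uniform.

A ring state is a position together with a label in $\{0,1,\bot\}$. The label $\bot$ is omitted in the first stage of each lock. Under either action, the agent advances one position with probability $1/w$, and otherwise its state is unchanged. Labels do not change within a stage. When an agent leaves stage $j$ while playing $a$, it moves as follows.

| Stage $j$ | Label equals $z_j$ | Any other label |
|---|---|---|
| Not last in its lock | Next stage, label $a$ | Next stage, label $\bot$ |
| Last in its lock | Goal state | Next lock, label $a$ |

The *gate* of a lock is the position just before it, with label $\bot$. All agents start at the gate of the first lock. The reward is $1$ at the goal and $0$ elsewhere. At the goal, action $0$ stays. Action $1$ enters a balanced deterministic binary tree whose leaves are the $q$ gates. Thus $\lambda^*=1$.

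There are at most $4qdb$ states. We take $q=\lfloor S/(4db)\rfloor$, so that $d\ge\log_2q+2$. The goal can be reached from any state in expected time at most $3dbw$, and any state can be reached from the goal within the same bound. Hence the diameter is at most $6dbw$.

To bound the time of the first arrival at the goal, we modify the process: an agent who opens a lock continues to the next lock like everyone else. The two processes agree until the first opening.

### C.2 Proof of Theorem 4.1

*Proof.* We bound the three terms separately.

**Bound on the term $S\min\{S,D\}/\ell$:** Take $b=w=1$ and $d=\lfloor\min\{S,D\}/6\rfloor\ge2\ell$. The diameter is at most $D$. All agents always occupy the same position, and a lap takes $qd\ge S/8$ steps.

A stage is *tested* when an agent leaves it with a label other than $\bot$. Its bit has no effect before then, and the stages of a lock are first tested in order.

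Suppose stages $j$ and $j+\ell$ of one lock are first tested in the same lap. Then some agent matched $z_j,\dots,z_{j+\ell-1}$, choosing each label before the corresponding bit had any effect. Given the history just before the first test of stage $j$, this has probability at most $n2^{-\ell}$.

By a union bound over $j$, with probability at least $3/4$ each lap tests at most $\ell$ new stages of each lock. The first opening is then preceded by at least $d/\ell-1\ge d/(2\ell)$ complete laps, in which no reward is earned. Averaging over the bits, some instance has

$$\mathcal R/n\ge c\min\{T,\ S\min\{S,D\}/\ell\}.\tag{C.1}$$

**Bound on the term $D\sqrt S/\ell^{3/2}$:** If $D\le S$, the required bound follows from (C.1). Otherwise take

$$d=\ell,\qquad b=\lceil C'\sqrt{S\ell}\,\rceil,\qquad w=D/(6db),$$

where $C'$ is a large constant. The assumption $S\ge C\ell^3$ ensures that $6db\le S$. Hence $w\ge1$ and $q\ge c\sqrt S/\ell^{3/2}$.

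Sample all advance times beforehand, independently of the bits. The time of an agent's $i$th advance is a sum of $i$ independent geometric variables of mean $w$. For $i\le S$, Bernstein's inequality bounds the probability that it deviates from $iw$ by at least $wb/2$ by

$$2\exp(-cb^2/S)\le2^{-\ell}.$$

So with probability at least $3/4$, no such deviation occurs for any agent. Condition on advance times with this property. In the first lap, every agent then enters each stage before any agent leaves it.

An agent's action on entering stage $j$ thus depends only on $z_1,\dots,z_{j-1}$ and on the algorithm's randomness. It follows that a given agent opens a given lock in its first lap with probability $2^{-\ell}$. The probability of any such opening is at most $nq2^{-\ell}\le1/4$.

No agent finishes its first lap before time $qdbw/2=qD/12$. So with probability at least $1/2$, no reward is earned before then. Averaging over the bits, some instance has

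$$\mathcal R/n\ge c\min\{T,\ D\sqrt S/\ell^{3/2}\}.\tag{C.2}$$

**Bound on the term $\sqrt{DSAT/n}$:** We adapt the argument of [5]. Take a deterministic binary tree of depth $k=\lfloor\log_2S\rfloor-1$ and one further state $\bullet$. The reward is $1$ at $\bullet$ and $0$ elsewhere. Put $\delta=4/D$, so that $\delta\le1/4$ and $k\le1/\delta$.

Each of the $K=2^kA\ge\max\{SA/4,20\}$ leaf pairs moves to $\bullet$ with probability $\delta$ and otherwise stays. From $\bullet$, every action moves to the root with probability $\delta$ and otherwise stays. The diameter is at most $2k+2/\delta\le D$.

In this base model, all policies have the same gain $\lambda_0\ge1/3$. The bias $h_0$ has span at most $D$ and satisfies $r(x)+P_xh_0-h_0(s)=\lambda_0$ at every pair.

Choose a leaf pair $x^*$ whose total number of plays $N^*$ has expectation at most $nT/K$ in the base model. Raise its success probability to $(1+\epsilon)\delta$, where

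$$\epsilon=\min\Big\{1,\ \tfrac1{20}\sqrt{K/(\delta nT)}\Big\}.$$

The diameter bound still holds. The displayed identity for $h_0$ changes only at $x^*$, where its right side becomes $(1+\epsilon)\lambda_0$. The society's expected reward in the new model is therefore at most

$$nT\lambda_0+nD+\epsilon\lambda_0\,\mathbb EN^*.$$

The policy that always heads for $x^*$ plays it with frequency at least $1/5$, so $\lambda^*\ge\lambda_0(1+\epsilon/5)$.

By the chain rule, the Kullback–Leibler divergence of the base law of the history from the new law is at most $2\delta\epsilon^2nT/K$. Pinsker's inequality gives $\mathbb EN^*\le nT(1/K+1/20)\le nT/10$. Consequently

$$\mathcal R/n\ge\epsilon T/30-D\ge c\min\{T,\sqrt{DSAT/n}\}-D.\tag{C.3}$$

**Combining the bounds:** If the first term on the right of (C.3) is at least $2D$, the subtraction costs at most a factor of two. Otherwise $\min\{T,\sqrt{DSAT/n}\}\le C\min\{T,D\}$, which is at most a constant times the bound (C.2) because $S\ge\ell^3$. Taking the largest of the three bounds proves the theorem. □
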